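# Nearly Sharp Pass Complexity of Prediction Consistency in Ultra-High Dimensional Regression with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward selection needs little memory, but it reads the whole design matrix once for every variable it adds. We study how many such passes are necessary when the number $p$ of predictors may be exponentially large in the sample size $n$. We give a deterministic forward selection rule that comes within $\delta B^2$ of the mean squared residual of the LASSO with $\ell_1$-radius $B$ on any standardized design. It makes $O(\delta^{-1/2}\log^{5/2}(1/\delta))$ passes and keeps $O(1/\delta)$ predictors, with no dependence on $n$ or $p$.

We also find the minimax prediction risk of all $K$-pass procedures with $S$ bits of memory and unrestricted computing time. For standard normal errors, a bounded signal, a known $\ell_1$-bound $B\ge1$, $\log p\le c_0n$ and $n^8\le S\le p/n^3$, it is
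$$\min\Big\{1,\ B\sqrt{\frac{\log p}{n}}+\frac{B^2}{K^2}\min\Big(1,\frac{\log p}{K\log S}\Big)\Big\}.$$
This holds up to a constant factor if $K\ge\log p/\log S$, and up to a factor $O(\log^5(2K))$ otherwise.

**Keywords:** Forward selection; Limited memory; Minimax risk; Prediction consistency; Sparsity; Ultra-high dimension

## 1 Introduction and Main Results

When a design matrix is too large to be held in memory, its columns have to be read one after another, and the number of passes over them becomes a principal cost. Forward selection suits this situation, because each step uses only one-dimensional regressions on a residual. The forward iterative regression and shrinkage technique (FIRST) of Hwang *et al.* (2009) is a method of this kind. Luo and Ghosal (2015) stress its small memory requirement and study its prediction consistency when the dimension is restricted only by $\log p=o(n)$. We ask what the best method with limited memory can achieve in that range.

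Consider the model $Y=X\beta^0+\varepsilon$, where $X$ is a deterministic $n\times p$ matrix with columns $\psi_1,\dots,\psi_p$ and $\varepsilon\sim N(0,I_n)$. Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. Let $\Theta(B)$ be the set of pairs $(X,\beta^0)$ with
$$\sum_{i=1}^nX_{ij}=0,\qquad \|\psi_j\|_n=1\quad\text{for all }j,\tag{1}$$
$$\|\beta^0\|_1\le B,\qquad \|X\beta^0\|_n\le1.\tag{2}$$
The sparsity condition of Luo and Ghosal (2015) is
$$B=o\big(\sqrt{n/\log p}\big).\tag{3}$$

A *$(K,S)$-procedure* reads $\psi_1,\dots,\psi_p$ in this order $K$ times and carries at most $S$ bits from one column to the next. It always has access to $Y$, $B$, its position in the stream and a random seed. Its computations are unrestricted. At the end it reports fitted values $\hat f\in\mathbb R^n$. Taking the infimum over all such procedures, define
$$\mathcal R(K,S,B)=\inf\ \sup_{\Theta(B)}E\|\hat f-X\beta^0\|_n^2 .$$

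A method that adds one variable per pass needs at least of the order of $B^2$ passes to be consistent. Indeed, take $s=\lfloor B^2\rfloor<n$ orthonormal predictors with coefficients $s^{-1/2}$, and let the other columns be copies of these. Every fit with $K$ variables then has loss at least $1-K/s$.

This example also bears on the theorem of Luo and Ghosal (2015). With improvement threshold $\eta_n$, FIRST makes $O_P(1/\eta_n)$ steps, while their assumptions permit $s=\lceil\eta_n^{-2}\rceil$. Their theorem therefore needs a further restriction on $\eta_n$. We do not use it below.

Greedy methods with relaxation or refitting have optimization error $O(B^2/K)$ after $K$ passes, whatever $p$ is [Jones (1992), Barron *et al.* (2008)]. The faster methods known to us all pay for the dimension. The accelerated method of Nesterov (2005) gives $O(B^2\log p/K^2)$. For closely related minimax problems, Carmon *et al.* (2021) and Karmarkar *et al.* (2026) obtain the exponent corresponding to $K^{-3}$, multiplied by powers of $\log p$. The $K^{-3}$ bound of Ouyang (2026) involves the Euclidean smoothness constant, which can be as large as $p$ under (1). When $\log p$ is a power of $n$, such factors can cancel the whole gain.

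The lower bounds of Kornowski and Shamir (2024) and Wu and Fang (2026) concern methods that see $X$ only through matrix–vector products. Those of Steinhardt and Duchi (2015) concern streams of observations rather than predictors.

Our first result is that forward selection can be accelerated at no cost in the dimension. The procedure refits the LASSO to a perturbed response, and it learns the covariance of the perturbation from the past movements of the residual.

Put $y=Y/(B\sqrt n)$ and $a_j=\psi_j/\sqrt n$. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the ordinary Euclidean inner product and norm. For the current set $J$ of selected predictors, let $H$ be the convex hull of $\{\pm a_j:j\in J\}$. Let $\Pi_H$ be the projection onto $H$ and $R_H(v)=v-\Pi_H(v)$. Thus $B\sqrt n\,\Pi_H(y)$ is the LASSO fit on the predictors in $J$.

*Perturbed forward selection* uses its first pass to select a predictor maximizing $|\langle a_j,y\rangle|$. It then runs stages with $\Delta=1/2,1/4,\dots$, and never deletes a predictor. A stage has $T=\lceil C_0\Delta^{-1/2}\log^{5/2}(1/\Delta)\rceil$ passes, where $C_0$ is a large absolute constant. It starts from the $n\times n$ matrix $\Sigma=0$. Put $\ell=\log T$ and $\bar\omega=4\Delta/T$, and for $g\sim N(0,\Sigma)$ define
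$$W=\tfrac12E|R_H(y+g)|^2,\qquad \bar r=ER_H(y+g),\qquad \lambda=E\langle\Pi_H(y+g),R_H(y+g)\rangle+\Delta/8 .$$
Each pass consists of the following steps.

(i) For $j=1,\dots,p$: if $|\langle a_j,\bar r\rangle|>\lambda$, add $j$ to $J$ and recompute $W,\bar r,\lambda$ at once. Let $\bar r_0,\dots,\bar r_N$ be the successive values of $\bar r$ in the pass.

(ii) If $W$ fell by more than $\bar\omega$, go to the next pass. Otherwise call the pass *quiet* and set
$$D=\frac1{320\,\ell^2\bar\omega}\sum_{(s,t]}(\bar r_t-\bar r_s)(\bar r_t-\bar r_s)^T.$$
The sum is over the dyadic intervals $(s,t]=(i2^h,(i+1)2^h]\subset(0,N]$, with integers $i,h\ge0$.

(iii) Replace $\Sigma$ by $\Sigma+A^{1/2}DA^{1/2}$, where $A=\Sigma+\frac{\Delta}{8T}I$.

The estimate $\hat\beta$ is the LASSO with radius $B$ on the final set $J$. The expectations are treated as exactly computable, so the procedure is deterministic. Throughout, $c$ and $C$ denote positive absolute constants.

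**Theorem 1.** *Let $\|\psi_j\|_n\le1$ for all $j$, and let $Y\in\mathbb R^n$, $B>0$ and $0<\delta\le1/2$. Run the stages of perturbed forward selection with $\Delta>\delta/2$. The procedure makes at most $C\delta^{-1/2}\log^{5/2}(1/\delta)$ passes, selects at most $C/\delta$ predictors, and returns $\hat\beta$ with*
$$\|\hat\beta\|_1\le B,\qquad\|Y-X\hat\beta\|_n^2\le\min_{\|\beta\|_1\le B}\|Y-X\beta\|_n^2+\delta B^2.\tag{4}$$

The model size is of the same order as in the classical greedy bound, and the number of passes is roughly its square root. The second result shows that this is nearly optimal for large $p$. It also determines how much more can be gained for smaller $p$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $B\ge1$, $K\ge1$, $\log p\le c_0n$ and $n^8\le S\le p/n^3$. Put $\rho=\sqrt{\log p/n}$ and $\mu=\log p/\log S$. Then*
$$c\min\Big\{1,\ B\rho+\frac{B^2\min(\mu,K)}{K^3}\Big\}\le\mathcal R(K,S,B)\le C\min\Big\{1,\ B\rho+\frac{B^2\min(\mu,K\log^5(2K))}{K^3}\Big\}.$$

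The following is an immediate consequence.

**Corollary.** *Let $p,S,K,B$ depend on $n$, with $B\ge1$, $n^8\le S\le p/n^3$ and (3). For uniform prediction consistency, that is, $\mathcal R(K,S,B)\to0$, it is necessary that*
$$K/\min\{B,(B^2\mu)^{1/3}\}\to\infty,$$
*and it is sufficient that*
$$K/\min\{B\log^{5/2}(2B),(B^2\mu)^{1/3}\}\to\infty .$$

For example, let $S=n^8$, $\log p\asymp n^\kappa$ and $B=n^b$, with $0<\kappa<1$ and $0<b<(1-\kappa)/2$. The critical number of passes is $n^{\min\{b,(2b+\kappa)/3\}+o(1)}$, whereas FIRST needs at least of the order of $n^{2b}$. Once $\kappa\ge b$, a further increase in the dimension does not change the exponent.

The lower bound also holds for two machines with unlimited memory that divide the predictors between them and exchange $2K$ messages of $S$ bits, the output being computed from $Y$, the seed and the messages. We do not know whether a logarithmic factor is needed in Theorem 1. We have not optimized the exponent in $n^8$, and we do not study running time.

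The proofs draw on several earlier ideas. Lemma 1 adapts the bound of Bubeck *et al.* (2020) on the movement of the Steiner point of nested convex bodies. Step (ii) is the Rademacher–Menshov decomposition. Step (iii) is a monotone variant of matrix multiplicative weights [Tsuda *et al.* (2005)], and learning a matrix from unproductive iterations also occurs in Karmarkar *et al.* (2026).

Section 2.2 combines the Gaussian smoothing of Bubeck *et al.* (2019), the perturbed leader of Kalai and Vempala (2005) and the sampling of Clarkson (1995). Lemma 4 is a pointer chasing bound [Nisan and Wigderson (1993)] for matchings. Its proof follows Mao *et al.* (2024), who use the partition of Göös *et al.* (2017). Chains of differences like that of Section 2.5 are familiar from oracle lower bounds, including that of Kornowski and Shamir (2024).

## 2 Proofs of the Results

Call the vectors $\pm a_j$ *atoms*. Let $\mathcal C$ be their convex hull, $f^*=\Pi_{\mathcal C}(y)$ and $z^*=y-f^*$.

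For a closed convex set $H$, the function $Q_H(v)=|R_H(v)|^2/2$ is convex, and its gradient $R_H$ is 1-Lipschitz. If $H\subset H'$, the obtuse angle property of $\Pi_{H'}$ gives
$$|R_H(v)-R_{H'}(v)|^2\le2\{Q_H(v)-Q_{H'}(v)\}.\tag{5}$$

Define the gap $G(H)=Q_H(y)-Q_{\mathcal C}(y)$. It never increases when predictors are added, and (4) holds as soon as $G\le\delta/2$. The first pass finds an atom $a$ with $\langle y,a\rangle\ge\langle y,f^*\rangle$. After that pass,
$$G\le\tfrac12|a|^2-\tfrac12|f^*|^2-\langle y,a-f^*\rangle\le\tfrac12.\tag{6}$$

### 2.1 Proof of Theorem 1

The first lemma says that the mean residual moves slowly in the directions in which the response is perturbed.

**Lemma 1.** *Fix $\Sigma$ and $H\subset H'$. Let $\omega$ be the decrease of $W$, and $d$ the change of $\bar r$, when $H$ is replaced by $H'$. Then for every $T\ge1$,*
$$|d|^2\le2\omega,\qquad d^T\Sigma d\le4\omega^2\log T+(\omega^2+2\omega\operatorname{tr}\Sigma)/T .$$

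*Proof.* The first bound follows from (5) and Jensen's inequality.

For $\gamma\sim N(0,I)$, let $\phi(\gamma)=(Q_H-Q_{H'})(y+\Sigma^{1/2}\gamma)$. Then $\phi\ge0$ and $E\phi=\omega$. Gaussian integration by parts gives $E\gamma\phi=E\nabla\phi=-\Sigma^{1/2}d$. By the Gaussian Poincaré inequality and (5),
$$E\phi^2\le\omega^2+E|\nabla\phi|^2\le\omega^2+2\omega\operatorname{tr}\Sigma .$$
Let $v$ be a unit vector, $Z=\langle v,\gamma\rangle$ and $b=\sqrt{2\log T}$. We have $E(Z-b)_+^2\le e^{-b^2/2}/2=1/(2T)$. Since $\phi\ge0$,
$$EZ\phi\le b\omega+E(Z-b)_+\phi\le b\omega+\{E\phi^2/(2T)\}^{1/2}.$$
Take the supremum over $v$ and square. ∎

The second lemma says that step (iii) cannot be applied often in any one direction while $\Sigma$ stays small.

**Lemma 2.** *Let $A_0=I$ and $A_{k+1}=A_k+A_k^{1/2}D_kA_k^{1/2}$, where $0\preceq D_k\preceq I$ for $0\le k<m$. If $A_m\preceq\kappa I$, then $\sum_kD_k\preceq(4+\log\kappa)^2I$.*

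*Proof.* Fix $s>0$. Put $M=A_k+sI$, $U=A_{k+1}-A_k$ and $F=M^{-1/2}UM^{-1/2}$. Then $0\preceq F\preceq I$, so $I-(I+F)^{-1}\succeq F/2$. Equivalently,
$$M^{-1}-(M+U)^{-1}\succeq\tfrac12M^{-1}UM^{-1}.$$
For a unit vector $u$, let $h(s)$ be the concatenation of the vectors $D_k^{1/2}A_k^{1/2}(A_k+sI)^{-1}u$ over $k$. Summing the last display over $k$ gives
$$|h(s)|^2\le2\Big(\frac1{1+s}-\frac1{\kappa+s}\Big)\le\frac{2\kappa}{(1+s)(\kappa+s)}.$$
Every positive definite $A$ satisfies $\int_0^\infty A^{1/2}(A+sI)^{-1}s^{-1/2}ds=\pi I$. Hence
$$\pi\Big(\sum_ku^TD_ku\Big)^{1/2}\le\int_0^\infty\frac{|h(s)|}{\sqrt s}\,ds\le\sqrt2\Big(\int_0^1\frac{ds}{\sqrt s}+\int_1^\kappa\frac{ds}s+\int_\kappa^\infty\frac{\sqrt\kappa\,ds}{s^{3/2}}\Big).$$
The right side equals $\sqrt2(4+\log\kappa)$. ∎

We now show that a stage which starts with $G\le\Delta$ ends with $G\le\Delta/2$ and adds at most $1024/\Delta$ predictors. For any prescribed absolute constant $C_1\ge2048$, a large enough $C_0$ ensures
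$$T\ge8,\qquad T^2\Delta>C_1\ell^5.\tag{7}$$

*Each selection lowers $W$.* Write $f=\Pi_H(y+g)$ and $r=R_H(y+g)$. If $j$ is selected, one of the atoms $a=\pm a_j$ satisfies $E\langle a-f,r\rangle>\Delta/8$. The new hull contains $f+s(a-f)$ for $s=\Delta/32$, and $|a-f|\le2$. So $W$ falls by at least
$$s\Delta/8-2s^2=\Delta^2/512.$$
In a quiet pass, therefore, $N\le2048/(T\Delta)\le T$. The intervals in step (ii) then have at most $1+\log_2T\le2\ell$ different lengths.

*The perturbation stays small.* We show by induction that each pass adds at most $\Delta/(4T)$ to $\operatorname{tr}\Sigma$, so that
$$\operatorname{tr}\Sigma\le\Delta/4\quad\text{throughout the stage.}\tag{8}$$
Consider a quiet pass that starts with (8) in force. On a dyadic interval, let $d$ be the increment of $\bar r$ and $\omega\le\bar\omega$ the decrease of $W$. Lemma 1 gives $|d|^2\le2\omega$ and $d^T\Sigma d\le5\ell\bar\omega\omega$. Over the intervals of one length, the values of $\omega$ add up to at most $\bar\omega$. Thus
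$$\operatorname{tr}D\le\frac{4\ell\bar\omega}{320\ell^2\bar\omega}\le1,\qquad\operatorname{tr}(\Sigma D)\le\frac{10\ell^2\bar\omega^2}{320\ell^2\bar\omega}=\frac\Delta{8T}.$$
Step (iii) increases the trace by $\operatorname{tr}(AD)\le\Delta/(4T)$, as claimed.

The matrices $8TA/\Delta$ start at $I$ and stay below $(1+2T)I$. Lemma 2 therefore gives
$$\sum_{\text{quiet passes}}D\preceq C\ell^2I.\tag{9}$$

*At least half of the passes are quiet.* By Jensen's inequality, $W\ge Q_H(y)\ge Q_{\mathcal C}(y)$ at all times. Initially $W\le Q_{\mathcal C}(y)+\Delta$. Since $\nabla Q_H$ is 1-Lipschitz, adding a positive semidefinite matrix $U$ to $\Sigma$ raises $W$ by at most $\operatorname{tr}U/2$. By (8), the decreases of $W$ caused by selections add up to at most $2\Delta$. So at most $1024/\Delta$ predictors are selected, and at least $T/2$ passes are quiet.

*A large gap forces the residual to move.* Suppose that the stage ends with $G>\Delta/2$. Then $G>\Delta/2$ throughout the stage. Since $f^*-f=r-(z^*+g)$, we have at all times
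$$E\langle f^*-f,r\rangle\ge\tfrac12E|r|^2-\tfrac12E|z^*+g|^2\ge G-\tfrac12\operatorname{tr}\Sigma\ge3\Delta/8.\tag{10}$$

Immediately after column $j$ has been processed, both atoms $a=\pm a_j$ satisfy $E\langle a-f,r\rangle\le\Delta/8$. If $j$ was not selected, this is the test in step (i). If it was selected, then $a\in H$, and the left side is nonpositive. Subtracting this inequality from (10), we find in each pass and for each atom $a$ an index $t(a)$ with
$$\langle f^*-a,\bar r_{t(a)}\rangle\ge\Delta/4 .$$

Now let $a$ be a random atom with mean $f^*$, having the same law for all passes. Put $u=f^*-a$, so that $Eu=0$ and $|u|\le2$. Then $E\langle u,\bar r_{t(a)}-\bar r_0\rangle\ge\Delta/4$. In a quiet pass, $(0,t(a)]$ is a disjoint union of at most $2\ell$ dyadic intervals. By the Cauchy–Schwarz inequality,
$$\Delta^2/16\le E\langle u,\bar r_{t(a)}-\bar r_0\rangle^2\le640\,\ell^3\bar\omega\,Eu^TDu .$$
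Summing over the quiet passes and using (9) gives $T\Delta^2/32\le C\ell^5\Delta/T$, where $C$ does not depend on $C_0$ or $C_1$. This contradicts (7) if $C_1$ is large.

By (6) and induction, the last stage ends with $G\le\delta/2$. Summing the numbers of passes and of selections over the stages proves Theorem 1. ∎

### 2.2 A screening procedure for smaller dimensions

The term $\mu/K^3$ is attained by a second procedure.

**Lemma 3.** *Let $\|\psi_j\|_n\le1$ for all $j$, and let $1/p\le\alpha\le1/2$. There is a randomized procedure with at most $K$ passes that keeps at most $M=\lceil Cn\alpha^{-1}\log(1/\alpha)\rceil$ new columns per pass and has the following property. Its output always satisfies (4) with $\delta=1$, and with probability at least $1-K\alpha$ it satisfies (4) with*
$$\delta=C\Big\{\frac{\log p}{K^3\log(1/\alpha)}+\alpha^{1/4}\Big\}.$$

*Proof.* We use the $\epsilon$-net theorem [Blumer *et al.* (1989)] in the following form. For any distribution on $\mathbb R^n$, with probability at least $1-\alpha$, a sample of $M$ independent points meets every open half-space of probability greater than $\alpha$.

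Let $a(v)$ be the first atom that maximizes $\langle a,v\rangle$. Put $w^2=2\log(2p)$ and $h^2=\frac12\log(1/\alpha)$. After the same first pass as before, run stages with $\Delta=1/2,1/4,\dots$ as long as $\Delta\ge8\alpha^{1/4}$ and enough passes remain. For each stage put
$$T=\big\lceil\{200w^2/(h^2\Delta)\}^{1/3}\big\rceil,\qquad\nu=10w/(T\Delta).$$
Start from $x=0$ and repeat the following $T$ times.

(i) Let $z=R_H(y)$ and draw independent $g_1,\dots,g_M\sim N(0,I)$. In one pass, find the atoms $a(x+\nu z+g_i)$ and select their columns.

(ii) Let $f'$ be the new projection of $y$ and $z'=y-f'$. If $\nu|z'-z|\le h$, call the pass quiet and replace $x$ by $x+\nu z'$.

With probability at least $1-K\alpha$, the sampled atoms have the net property in every pass. Assume this. Suppose that a stage starts with $G\le\Delta$ and ends with $G>\Delta/2$. By (5), each pass that is not quiet lowers $G$ by more than $h^2/(2\nu^2)$. There are therefore at most $\Delta\nu^2/h^2\le T/2$ such passes.

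Consider a quiet pass, and let $g\sim N(0,I)$ be independent of everything else. The set $\{a:\langle a-f',z'\rangle>0\}$ contains no sampled atom, so it contains $a(x+\nu z+g)$ with probability at most $\alpha$. The likelihood ratio of a Gaussian shift of length at most $h$ has second moment at most $e^{h^2}$. By the Cauchy–Schwarz inequality, the set contains $a(x+\nu z'+g)$ with probability at most $(\alpha e^{h^2})^{1/2}=\alpha^{1/4}$.

Moreover, comparing $f'$ with $(a+f')/2\in\mathcal C$ shows that $\langle a-f',z'\rangle\le2G+1\le2$ for every atom $a$. Hence the function $\Lambda(x)=E\max_a\langle a,x+g\rangle$ satisfies
$$\Lambda(x+\nu z')-\Lambda(x)\le\nu E\langle a(x+\nu z'+g),z'\rangle\le\nu\{\langle f',z'\rangle+\Delta/4\}.$$
We also have $\langle f^*-f',z'\rangle=\langle z'-z^*,z'\rangle\ge G>\Delta/2$. So each quiet pass lowers $\Lambda(x)-\langle f^*,x\rangle$ by at least $\nu\Delta/4$. This quantity is nonnegative and starts at $\Lambda(0)\le w$. Thus at most $4w/(\nu\Delta)=2T/5$ passes are quiet, which is a contradiction.

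Every stage therefore halves the bound on $G$. When the procedure stops with bound $\Delta$, either $\Delta<8\alpha^{1/4}$ or, by summing the stage lengths, $K\le C\{w^2/(h^2\Delta)\}^{1/3}$. This gives the stated $\delta$. The assertion with $\delta=1$ is (6). ∎

### 2.3 The upper bound in Theorem 2

Since $p\ge n^{11}$ and $\log p\le c_0n$, taking $c_0$ small makes $n$ as large as we need. The estimate $\hat f=0$ has risk at most 1, so assume $B\rho\le1$. We may also assume $K\le n$, because $B^2\mu/n^3\le B\rho$.

On reading a column, round its entries toward zero to multiples of $1/n$. The rounded column satisfies $\|\tilde\psi_j\|_n\le1$ and $\|\tilde\psi_j-\psi_j\|_n\le1/n$. Together with its index and a pass number, it occupies $O(n\log n)$ bits.

Run either procedure on the rounded design $\tilde X$. Store only the selected columns, in order, and the current leaders of any maximizations in progress. All other quantities are functions of these, $Y$ and the seed.

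For perturbed forward selection take $\delta=C\log^5(2K)/K^2$, with $C$ large enough that at most $K$ passes are made. If this value exceeds $1/2$, use only the first pass and (6). The memory used is $O(K^2n\log n)$ bits, which is less than $S$.

For Lemma 3 take $\alpha=S^{-1/2}$. The memory used is $O(n^3S^{1/2}\log n\log S)$ bits, again less than $S$. Since $\alpha^{1/4}+K\alpha\le2/n$, inequality (4) holds with a random $\delta$ whose mean is at most $C(\mu/K^3+1/n)$.

Put $\hat f=\tilde X\hat\beta$. Comparing with $\beta^0$ in (4) and expanding the squares gives
$$\|\hat f-X\beta^0\|_n^2\le B^2/n^2+4B\max_j|\langle\varepsilon,\tilde\psi_j\rangle_n|+\delta B^2 .$$
The maximum has mean at most $\sqrt{2\log(2p)/n}$, and $B^2/n\le B\rho$. Choosing the better of the two procedures proves the upper bound. The same bound holds for $X\hat\beta$, since $\|X\hat\beta-\hat f\|_n\le B/n$. ∎

### 2.4 A communication lemma

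Let $L=4K$ and $N=240KS$. Consider a graph with levels $0,\dots,L$, each having $N$ vertices. *Layer* $i$ is a uniformly random perfect matching between levels $i-1$ and $i$, and the layers are independent. Let $v_0,v_1,\dots,v_L$ be the path from a fixed vertex $v_0$ of level 0.

Player 1 sees the even layers and player 2 sees the odd layers. Starting with player 1, they alternately send $2K$ messages in all, each of $S$ bits, according to deterministic rules.

**Lemma 4.** *If $V$ is a set of $L$ vertices determined by the messages, then $P(v_j\in V)\le1/2$ for $2K\le j\le L$.*

*Proof.* Append empty messages so that there are $j$ rounds. We refine a partition of the inputs in each round. Every cell is a product $\mathcal G_1\times\mathcal G_2$ of sets of inputs of the two players. It carries a set $F$ of *declared* edges, which are present in all its graphs.

Put $q=2e/N$. Call $\mathcal G_i$ *spread* if every set $U$ of undeclared edges in the layers of player $i$ is present in at most a fraction $q^{|U|}$ of its members. The inequality $N(N-1)\cdots(N-t+1)\ge(N/e)^t$, valid for $t\le N$, shows that
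$$P(\text{all edges of }U\text{ are present})\le(e/N)^{|U|}.\tag{11}$$
In particular, both sets are spread initially, when $F=\emptyset$.

In round $t$, split the sender's set in three steps.

(a) If $t\ge2$, split according to $v_{t-1}$ and declare the edge $v_{t-2}v_{t-1}$. This edge belongs to the sender.

(b) Split according to the message.

(c) Restore spreadness as follows. Let $\mathcal G'$ be the part of the current set $\mathcal G$ that has not yet been assigned. Choose an inclusion-maximal set $U$ of undeclared edges that is present in at least a fraction $q^{|U|}$ of $\mathcal G'$; the empty set meets this requirement. The members of $\mathcal G'$ containing $U$ form a new part, on which $U$ is declared. This part is spread by maximality. Repeat until $\mathcal G$ is exhausted.

Say that round $t\ge2$ is a *hit* if a declared edge of layer $t$ leaves $v_{t-1}$. Stop after the first such round, or after round $j$. If there has been no hit up to round $t$, then $v_{t-1}$ is constant on the cell and its outgoing edge is undeclared. Each value of $v_t$ then has conditional probability at most $q$.

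Layer $t$ does not belong to the sender in round $t$, so its declared edges do not change in that round. The conditional probability of a hit is thus at most $q$ times their number. Different rounds involve different layers, and $F$ only grows. Hence the probability of any hit is at most $qE|F|$, where $F$ is the final declared set. If there is no hit, $V$ is constant on the final cell. Therefore
$$P(v_j\in V)\le q(E|F|+L).\tag{12}$$

To bound $E|F|$, consider $\Phi=\log_2P(\text{cell})+|F|\log_2(N/e)$. It starts at 0 and is never positive, by (11). A split into $k$ parts lowers $\log_2P(\text{cell})$ by at most $\log_2k$ on average. So step (a) lowers the mean of $\Phi$ by at most $\log_2e$. Step (b) lowers it by at most $S$, and only in the first $2K$ rounds.

Step (c) changes $\Phi$ by at least $|U|+\log_2(|\mathcal G'|/|\mathcal G|)$. The second term has mean at least $\int_0^1\log_2x\,dx=-\log_2e$. Adding these bounds, and counting the edges declared in step (a), we obtain
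$$E|F|\le2KS+(1+2\log_2e)L\le2KS+4L .$$
The right side of (12) is then at most $22KSq<1/2$. ∎

### 2.5 The lower bound in Theorem 2

Let $P_0$ be the projection onto the centered vectors of $\mathbb R^n$. We use the restricted isometry property of Gaussian matrices [Baraniuk *et al.* (2008)] in the following form. There is $c_1\in(0,1]$ such that, if $\gamma_1,\dots,\gamma_M$ are independent $N(0,P_0)$ vectors, $M\ge3$ and $s\log M\le c_1n$, then with probability at least $1/2$,
$$\tfrac12|b|^2\le\Big\|\sum_vb_v\gamma_v\Big\|_n^2\le2|b|^2\quad\text{for all }b\text{ with at most }2s\text{ nonzero entries.}\tag{13}$$

*The statistical term.* This part is standard [compare Raskutti *et al.* (2011)]. Take $s=\lfloor c_1\min(B,1/\rho)/\rho\rfloor$, which is positive for small $c_0$. Obtain $X$ by normalizing $p$ centered vectors that satisfy (13).

A greedy packing gives at least $(p/(4s))^{s/2}\ge p^{s/4}$ subsets of $\{1,\dots,p\}$ of size $s$ whose pairwise symmetric differences have size at least $s$. Let $\beta^0$ be $c_2\rho$ times the indicator of one of them. For small $c_2$, these parameters belong to $\Theta(B)$. Their pairwise Kullback–Leibler divergences are at most $4c_2^2s\log p$, and their squared prediction distances are at least $c_2^2\rho^2s/4$. Fano's inequality gives
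$$\mathcal R(K,S,B)\ge c\min(1,B\rho).\tag{14}$$

*The term due to the passes.* It remains to prove
$$\mathcal R(K,S,B)\ge c\min\{1,B^2\min(\mu,K)/K^3\}.\tag{15}$$
If $8K\log S>c_1n$, then $B^2\mu/K^3\le C(B\rho)^2$, and (15) follows from (14). So assume $8K\log S\le c_1n$.

The graph of Section 2.4 then has at most $n^3S\le S^2$ vertices. Attach to them independent vectors $\gamma_v\sim N(0,P_0)$, independent of the graph. The event $\mathcal E$ that (13) holds with $s=L$ has probability at least $1/2$.

Put $\zeta_v=L^{-1/2}\gamma_v$ on level 0, and $\zeta_v=\gamma_v$ on the other levels. An edge from $u$ to a vertex $v$ of the next level has the *edge vector* $\zeta_u-\zeta_v$. Let
$$m=\min\{K,\lfloor\log p/\log(n^3S)\rfloor\}\ge\min(K,\mu/4).$$

For every nonempty set of at most $m$ edges belonging to one player, take as a predictor the sum of their edge vectors, scaled to norm one. The edges of one player are vertex-disjoint, so this sum is almost surely nonzero. On $\mathcal E$ its norm before scaling is at most $2\sqrt m$.

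There are at most $(LN)^m\le p$ such predictors. List those of player 1 first, and order each player's predictors by the initial vertices of their edges. Complete $X$ with copies of a fixed column satisfying (1).

Now let
$$\bar\zeta=\frac1L\sum_{j=1}^L\zeta_{v_j},\qquad\tau=\min\Big\{\frac{B\sqrt m}{4L},\frac{\sqrt L}2\Big\}.$$
With an independent vector $\xi\sim N(0,I-2\tau^2P_0/L)$, define
$$f^0=\tau(\zeta_{v_0}-\bar\zeta),\qquad\varepsilon=\tau(\zeta_{v_0}+\bar\zeta)+\xi,\qquad Y=f^0+\varepsilon=2\tau\zeta_{v_0}+\xi .$$

We check that this is an instance of the regression model. The difference $\zeta_{v_0}-\zeta_{v_j}$ is the sum of the first $j$ edge vectors of the path. These edges can be divided into at most $2L/m$ groups, each having at most $m$ edges and belonging to one player. Averaging over $j$ gives $f^0=X\beta^0$, where $\beta^0$ is a function of the graph and the edge vectors. On $\mathcal E$,
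$$\|\beta^0\|_1\le4\tau L/\sqrt m\le B,\qquad\|f^0\|_n^2\le4\tau^2/L\le1,$$
so $(X,\beta^0)\in\Theta(B)$.

Given the graph, the covariance of $\zeta_{v_0}+\bar\zeta$ with $\zeta_v$ is $P_0/L$ for every vertex $v$ on the path, and zero for all other vertices. Hence $\zeta_{v_0}+\bar\zeta$ is uncorrelated with every edge vector. By joint normality, $\varepsilon$ is $N(0,I)$ and is independent of the graph and the edge vectors, and so of $(X,\beta^0)$. The maximal risk of any procedure over $\Theta(B)$ is therefore at least $E[\|\hat f-f^0\|_n^2\mathbf 1_{\mathcal E}]$.

Fix a $(K,S)$-procedure. Condition on the vectors $\gamma_v$, on $\xi$ and on the seed, and assume that $\mathcal E$ holds. Then $Y$ is fixed and the graph is still uniformly distributed. The two players can form their own columns, so they can run the procedure by passing its state back and forth in $2K$ messages of $S$ bits. These messages determine $\hat f$.

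Among the sets $V$ of $L$ vertices outside level 0, choose one for which $f_V=\tau(\zeta_{v_0}-L^{-1}\sum_{v\in V}\zeta_v)$ is closest to $\hat f$. Let $Z$ be the number of the vertices $v_1,\dots,v_L$ missing from $V$. By (13) and the triangle inequality,
$$\tau^2Z/L^2\le\|f_V-f^0\|_n^2\le4\|\hat f-f^0\|_n^2 .$$
By Lemma 4, the conditional mean of $Z$ is at least $L/4$. Consequently
$$E\big[\|\hat f-f^0\|_n^2\mathbf 1_{\mathcal E}\big]\ge\frac{\tau^2}{32L}=\frac1{32}\min\Big\{\frac{B^2m}{16L^3},\frac14\Big\}.$$
This proves (15), which together with (14) completes the proof of Theorem 2. ∎
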